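# The Look-Ahead Horizon of Fairness-Aware Ranking, with Application to Paginated Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Geyik, Ambler and Kenthapadi ask that every prefix of a ranking give each of $m$ groups its desired share, rounded up or down. A first page of $k$ results can meet this requirement and still make it impossible to meet on a later page. We ask how late such a conflict can first appear. We show that the answer is bounded independently of the desired distribution, and that it is governed by Sylvester's sequence. Let $L=2,6,42,1806,\dots$ for $m=4,5,6,7,\dots$. Then the latest possible position is $\Theta(kL+L^2)$, with absolute constants, for all $m\ge4$ and $k\ge2$. It is **exactly $kL-1$** once $k$ is large in terms of $m$. We also show that when $m$ is part of the input, deciding whether two given candidates can head a representative ranking is coNP-complete. The results apply equally to house-monotone quota apportionment, where the known look-ahead bounds depend on the populations.

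## 1 Introduction

Search systems commit to a first page of results before they know how many pages will be read. In the framework of Geyik, Ambler and Kenthapadi [12], this commitment can be costly. Their deployed algorithm, DetGreedy, takes the best candidate that the current representation bounds allow. They prove that it never gets stuck with at most three attribute values. They also give an example with four values in which its first two choices force a violation at position 3.

That example suggests a repair: compute a somewhat longer representative list and display only its beginning. In this paper, we ask how much longer the list has to be. The classical test from apportionment theory [5, 20] examines a range of positions that grows without bound as a group becomes rare. It is therefore not evident that any length suffices for all desired distributions. Our contributions are the following.

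- A bound on the required length that depends only on the page size and the number of attribute values.
- Two constructions that together match this bound up to an absolute constant. The required length is doubly exponential in the number of values, even for a page of two results.
- The exact required length for all sufficiently large pages.
- A proof that testing a page of two results is coNP-complete.

We define the horizon in §2 and state the results in §3. In §4 we draw consequences for re-ranking systems. We compare with earlier work in §5 and conclude in §6. The theorems are proved in the appendix.

## 2 Measuring Look-Ahead

### 2.1 Intuition Behind Delayed Infeasibility

Take a pool of 26 qualified candidates in five groups of sizes $6,8,10,1,1$, and let the desired distribution be that of the pool. Suppose the two singletons have the highest scores and are shown first. The minimum requirements of the other three groups add up as follows.

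| Position $t$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\lfloor 3t/13\rfloor+\lfloor 4t/13\rfloor+\lfloor 5t/13\rfloor$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 9 | **12** |

These groups have $t-2$ places available. That is enough up to position 12, but not at position 13. The mistake is made at position 2, and a ranker that looks ten positions further does not see it.

### 2.2 Breakdown Point and Horizon

Table 1 collects our notation. As in [12], we assume that every attribute value has enough candidates. When scores play no role, we identify a list with its sequence of attribute values.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $1,\dots,m$ | The attribute values |
| $p=(p_1,\dots,p_m)$ | The desired distribution: $p_i\ge0$ and $\sum_i p_i=1$ |
| $\mathrm{count}_t(i)$ | The number of entries with value $i$ among the first $t$ |
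| $s_1,s_2,\dots$ | Sylvester's sequence $2,3,7,43,1807,\dots$, where $s_{j+1}=s_1\cdots s_j+1$ |
| $L_j$ | The product $s_1\cdots s_j$, with $L_0=1$ |
| $L$ | The number $L_{m-3}$ |
| $\{x\}$ | The fractional part of $x$ |

The $s_j$ are pairwise coprime, and $\sum_{i\le j}1/s_i=1-1/L_j$.

**Definition 2.1.** A list of length $k$ is *representative* if
$$\lfloor tp_i\rfloor\le \mathrm{count}_t(i)\le\lceil tp_i\rceil\qquad\text{for all } i \text{ and all } t\le k .$$

These are the two desired properties of [12, §3.1].

**Definition 2.2.** The *breakdown point* of a representative list of length $k$ is the least $T>k$ such that no representative list of length $T$ begins with it. The list is *safe* if there is no such $T$.

If $p$ is the distribution of a finite pool, a page drawn from the pool is safe exactly when it can be completed to a representative ranking of the whole pool. Indeed, such a ranking can be repeated periodically.

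**Definition 2.3.** For $m\ge4$ and $k\ge2$, the *horizon* $H(m,k)$ is the supremum of the breakdown points of unsafe representative lists of length $k$, over all distributions on $m$ values.

Thus, for $N\ge k$, cutting a representative list of length $N$ down to its first $k$ entries always gives a safe page if and only if $N\ge H(m,k)$.

## 3 Bounds on the Horizon

### 3.1 The Extension Test

For a representative list of length $k$ with final counts $x_i$, define
$$\mathrm{load}(t)=\sum_{i=1}^m\max\bigl(x_i,\lfloor tp_i\rfloor\bigr)\qquad(t\ge k).$$
The following is a form of the classical test of Still [20] and of Balinski and Young [5].

**Lemma 3.1.** *The list extends to a representative list of length $N$ if and only if $\mathrm{load}(t)\le t$ for all $k\le t\le N$.*

A proof is included in §A.1. Necessity uses only the minimum requirements. Breakdown points are therefore unchanged if the maximum requirements are dropped after position $k$, as they are in the notion of feasibility in [12].

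### 3.2 Look-Ahead That Suffices

**Theorem 3.2.** *For all $m\ge4$ and $k\ge2$,*
$$H(m,k)\le (k-1)L+L^2 .$$

The proof (§A.2) attaches a lattice of covolume $1/T$ to a breakdown at position $T$. It then studies a nonzero nonnegative lattice vector of least coordinate sum.

### 3.3 Look-Ahead That Is Needed

**Theorem 3.3.** *For all $m\ge4$ and $k\ge2$,*
$$H(m,k)\ge\max\bigl(kL-1,\;L^2/2500\bigr).$$

The two terms come from different constructions (§A.3). Together with Theorem 3.2, they give $H(m,k)=\Theta(kL+L^2)$ uniformly in both parameters. For large pages the first construction is optimal.

**Theorem 3.4.** *If $m=4$, or if $k\ge25L^3$, then*
$$H(m,k)=kL-1 .$$

See §A.4 for the proof. Some condition on $k$ is necessary. The example in §2.1 gives $H(5,2)\ge13>11$, and by Theorem 3.3 the formula fails whenever $k\le L/2500$.

### 3.4 Hardness of the Test

One might hope to decide safety without scanning the positions. With many attribute values, an efficient test is unlikely to exist.

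**Theorem 3.5.** *Given a rational distribution $p$, written in binary, and a representative list, it is coNP-complete to decide whether the list is safe. This holds even for lists of length 2.*

The reduction is in §A.5.

## 4 Consequences for Re-Ranking in Practice

**A safe version of DetGreedy.** Put $N=(k-1)L+L^2$. At each of the first $k$ positions, choose the highest-scoring candidate whose addition leaves a representative list that passes the test of Lemma 3.1 up to $N$. By Theorem 3.2, this returns the safe page with the lexicographically largest score sequence. For fixed $m$, the number of arithmetic operations is polynomial in $k$ and independent of $p$.

**Dependence of the first page on the list length.** Assume that scores are distinct, and consider the lexicographically best representative list of length $N$. Its first $k$ entries are the same for every $N\ge H(m,k)$, because they form the best safe page. This threshold is sharp. Take a page with breakdown point $H(m,k)$, and give its candidates the $k$ highest scores in order. It is the first page for $N=H(m,k)-1$, but not for $N=H(m,k)$. It is also the page that DetGreedy returns.

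**Size of the horizon.** Table 2 combines the theorems with the explicit instances of §A.3.

**Table 2: Proved ranges for the horizon**

| $m$ | $L$ | $H(m,2)$ | $H(m,25)$ |
|---|---|---|---|
| 4 | 2 | 3 | 49 |
| 5 | 6 | 13 to 42 | 149 to 180 |
| 6 | 42 | 161 to 1,806 | 1,049 to 2,772 |
| 7 | 1,806 | 59,761 to 3,263,442 | 59,761 to 3,304,980 |

With two binary attributes, a representative second page always certifies the first. With six attribute values, about 42 pages can be needed. These are worst-case figures, and for a finite pool the test can always stop at the pool size. Our constructions attain breakdown point $T$ with a pool of $2T$ candidates.

## 5 Related Work

Ranking with bounds on every prefix was studied by Celis, Straszak and Vishnoi [7] for lists of a given length. The bounds of [12] coincide with house-monotone apportionment within quota. In particular, DetCons is, up to ties, the quota method of Balinski and Young [4], so its feasibility is classical. All house-monotone quota methods were characterized in [5, 20]. Gölz, Peters and Procaccia [13] give a matching description and an unsafe allocation of two seats.

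The closest work is that of Cembrano et al. [8]. They describe the attainable allocations by a flow polytope and bound the look-ahead needed to write it down. To our knowledge, all earlier bounds depend on the proportions, through quantities such as $\max_i x_i/p_i$ or the total population. Theorem 3.2 removes this dependence, and Theorems 3.3 and 3.4 show what replaces it.

Our tools come from the geometry of numbers. The inequalities (3) below and their proofs adapt arguments of Hensley [14] and Averkov [2]. Their sharp link with Sylvester's sequence is due to Averkov, Krümpelmann and Nill [3]; see also [19]. Used directly, these tools give the slope $L(L+1)$ in $k$. Reaching the true slope $L$, and then the exact value, takes the further arguments of §A.2 and §A.4.

The least coordinate sum that we study is a toric minimal log discrepancy. Gaps and accumulation points of these numbers were studied by Borisov [6] and Ambro [1]. For $m=5$, our constants 13 and 6 correspond to the known threefold values $12/13$ [18] and $5/6$ [17].

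Our first construction varies a weight system of Kasprzyk [15, Lemma 3.7]. Our second borrows a cyclic system that interleaves Sylvester numbers with large coefficients from Esser, Totaro and Wang [11] and Esser [10]. The hardness proof follows the approach of Lagarias [16] to simultaneous approximation. Eisenbrand and Rothvoß [9] proved a related hardness result for deadline scheduling, where deadlines can be chosen separately from periods. Here all deadlines are fixed by $p$.

## 6 Conclusion

We determined how far a representative page must be extendable before it is certain to be extendable forever. The answer is known up to an absolute constant in every case, and exactly for four attribute values or large pages. We have not determined the exact horizon for $m\ge5$ and $k<25L^3$. It would also be useful to know the typical breakdown point under random distributions such as those simulated in [12].

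## A Appendix

In §A.2–§A.4 we write $n=m-2$ and $d=m-3$, so that $L=L_d$. The sum of the coordinates of a vector $x$ is $\ell(x)$, and the unit vectors are $e_i$.

We use Minkowski's theorem: a convex set in $\mathbb R^j$ that is symmetric about the origin, and whose volume exceeds $2^j$ times the covolume of a lattice, contains a nonzero point of that lattice.

### A.1 Proof of Lemma 3.1

Every representative extension has $\mathrm{count}_t(i)\ge\max(x_i,\lfloor tp_i\rfloor)$. Summing over $i$ gives necessity.

For sufficiency, extend the list by the quota method. At position $u$, call $i$ *eligible* if $\mathrm{count}_{u-1}(i)<up_i$. Some value is eligible, since the counts sum to $u-1$. Place an eligible value with the least key $(\mathrm{count}_{u-1}(i)+1)/p_i$. This respects all maximum requirements.

Suppose that $\mathrm{count}_t(j)<\lfloor tp_j\rfloor$ for some $j$ and some $t\le N$. Call a position $u\in(k,t]$ *early* if the value $i$ placed there has $\mathrm{count}_u(i)>tp_i$. If no position is early, then $\mathrm{count}_t(i)\le\max(x_i,\lfloor tp_i\rfloor)$ for all $i$, strictly for $j$. This gives $t<\mathrm{load}(t)$, contrary to the hypothesis.

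Otherwise, let $u$ be the last early position, and let $W$ be the set of $i$ with $\mathrm{count}_{u-1}(i)+1\le tp_i$. Then $j\in W$. The value placed at $u$ has a larger key than every member of $W$, so no member of $W$ was eligible. Thus $\mathrm{count}_{u-1}(i)\ge up_i$ for $i\in W$.

Positions $u+1,\dots,t$ all hold values in $W$. Moreover, $\mathrm{count}_t(i)\le tp_i$ for $i\in W$, strictly for $j$. Hence
$$t-u=\sum_{i\in W}\bigl(\mathrm{count}_t(i)-\mathrm{count}_{u-1}(i)\bigr)<(t-u)\sum_{i\in W}p_i\le t-u,$$
a contradiction. ∎

### A.2 Proof of Theorem 3.2

Let $T$ be the breakdown point of a representative list of length $k$. We may assume that $T\ge kL$, and in particular $T\ge2k$.

**Step 1: Reduction to integers.** We claim that there is $y\in\mathbb Z_{\ge0}^n$ with
$$\ell(y)=T-1,\qquad \sum_{i=1}^n\lfloor ty_i/T\rfloor\le t-2\quad\text{for } k\le t<T. \tag{1}$$

Let $S$ be the set of $i$ with $x_i>\lfloor Tp_i\rfloor$. For $i\in S$ we have $x_i>Tp_i\ge2kp_i>2(x_i-1)$, so $x_i=1$ and $p_i>0$. For $i\notin S$ put $y_i=\lfloor Tp_i\rfloor$, and let
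$$c=T-\sum_{i\notin S}y_i\ \ge\ \sum_{i\in S}Tp_i .$$
The inequality $\mathrm{load}(T)>T$ says that $c\le|S|-1$. Hence $S$ is nonempty, $c\ge1$, and $|S|\ge2$. For $k\le t<T$,
$$\sum_{i\notin S}\lfloor ty_i/T\rfloor\le\mathrm{load}(t)-|S|\le t-2 .$$
Append $c-1$ coordinates equal to 1 and $|S|-1-c$ coordinates equal to 0. The resulting vector has $n$ coordinates and satisfies (1).

**Step 2: A minimal lattice vector.** Let $\Lambda=\mathbb Z^n+\mathbb Z\,y/T$. Since $\ell(ty/T)\equiv-t/T\pmod1$, this lattice has covolume $1/T$. For the same reason, a vector of $\Lambda$ with integer coordinate sum lies in $\mathbb Z^n$.

Choose a nonzero $\beta\in\Lambda$ with nonnegative coordinates and with $\ell(\beta)$ least. Then $\ell(\beta)\le\ell(y/T)<1$. So $\beta=(\{ty_i/T\})_i$ for some $1\le t<T$, and $\ell(\beta)=1-t/T$. If $t\ge k$, then (1) would give $\ell(\beta)\ge2-t/T>1$. Therefore $t\le k-1$, and
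$$\gamma:=\ell(\beta)-\Bigl(1-\frac1L\Bigr)\ \ge\ \frac1L-\frac{k-1}T\ \ge\ \frac1T. \tag{2}$$

Order the coordinates so that $\beta_1\ge\dots\ge\beta_n$, and put $r_j=1-\beta_1-\dots-\beta_j>0$. We claim that
$$\beta_1\cdots\beta_j\le r_j\quad(1\le j\le n),\qquad\qquad \beta_1\cdots\beta_n\le 1/T. \tag{3}$$

Suppose the first inequality fails. The map $z\mapsto(z_i-\beta_i\ell(z))_{i\le j}$ on $\mathbb R^j$ has determinant $r_j$. Minkowski's theorem gives a nonzero $z\in\mathbb Z^j$ with $|z_i-h\beta_i|<\beta_i$ for all $i\le j$, where $h=\ell(z)$. If $h=0$ then $z=0$, so after a change of sign $h\ge1$. The vector $(h+1)\beta-(z,0)\in\Lambda$ is nonzero and nonnegative. Its sum is $(h+1)\ell(\beta)-h<\ell(\beta)$, contradicting minimality.

Suppose the second inequality fails. Minkowski's theorem gives a nonzero $w\in\Lambda$ with $|w_i|<\beta_i$ for all $i$. It is not an integer vector, so $\ell(w)\ne0$, and we may take $\ell(w)>0$. Then $\beta-w$ contradicts minimality.

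**Step 3: Comparison with Sylvester's sequence.** Put
$$\Delta_j=r_j-\frac1{L_j}=\sum_{i\le j}\Bigl(\frac1{s_i}-\beta_i\Bigr),\qquad \psi(v)=\frac1v-1+\ln v\ \ge0,$$
with $\Delta_0=0$. If $\beta_j>0$ and $\Delta_i\ge0$ for all $i<j$, summation by parts gives
$$\begin{aligned}\sum_{i\le j}\psi(s_i\beta_i)-\ln(L_j\beta_1\cdots\beta_j)&=\sum_{i\le j}\frac{\Delta_i-\Delta_{i-1}}{\beta_i}\\&=\frac{\Delta_j}{\beta_j}-\sum_{i<j}\Delta_i\Bigl(\frac1{\beta_{i+1}}-\frac1{\beta_i}\Bigr)\le\frac{\Delta_j}{\beta_j}.\end{aligned}\tag{4}$$

It follows by induction that every $\Delta_j\ge0$. This is immediate when $\beta_j=0$. When $\beta_j>0$, a negative $\Delta_j$ would give $L_j\beta_1\cdots\beta_j\le L_jr_j<1$ by (3). The left side of (4) would then be positive and the right side negative.

**Step 4: The last coordinate.** We have $\Delta_d=\beta_n-\gamma$, so $\beta_n\ge\gamma>0$. By (4),
$$\ln(L\beta_1\cdots\beta_d)\ge-\frac{\Delta_d}{\beta_d}\ge-\frac{\Delta_d}{\beta_n}=\frac\gamma{\beta_n}-1 .$$
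Combine this with the second inequality of (3). Since $\exp(v-1)\ge\max(v,1/3)$ for $v\ge0$, we get
$$\frac LT\ \ge\ \beta_n\exp\Bigl(\frac{\gamma}{\beta_n}-1\Bigr)\ \ge\ \max\Bigl(\gamma,\frac{\beta_n}3\Bigr). \tag{5}$$
By (2), $L/T\ge1/L-(k-1)/T$. This rearranges to $T\le(k-1)L+L^2$. ∎

### A.3 Proof of Theorem 3.3

Both constructions produce a positive integer vector $y$ satisfying (1), and use the distribution
$$p=\Bigl(\frac{y_1}T,\dots,\frac{y_n}T,\frac1{2T},\frac1{2T}\Bigr).$$
Call the last two values *rare*. Suppose that a representative list of length $k<T$ contains each rare value once and has $x_i=\lfloor kp_i\rfloor$ for $i\le n$. Then $\mathrm{load}(t)=2+\sum_i\lfloor ty_i/T\rfloor$ for $k\le t\le T$. By (1) and Lemma 3.1, its breakdown point is $T$.

**Construction 1: $T=kL-1$.** Let $y_i=L/s_i$ for $i\le d$, and let $y_n=T-L$. Then $\ell(y)=T-1$. For $k\le t<T$, the number $tL/T$ is not an integer, because $\gcd(L,T)=1$. Its integer part $v$ is at least 1. Therefore
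$$\sum_{i\le n}\lfloor ty_i/T\rfloor=\sum_{i\le d}\lfloor v/s_i\rfloor+(t-v-1)\le t-2,$$
since $\sum_{i\le d}v/s_i<v$. This proves (1).

Take the list with $k-2$ entries of value $n$, followed by the two rare values. We have $0<tL/T<1$ for $1\le t<k$, and $1<kL/T<2$. So the bounds for value $n$ are $t-1$ and $t$ at positions $t<k$, and its minimum at position $k$ is $k-2$. All other minimum requirements vanish up to position $k$. The list is thus representative and has the required counts. Hence $H(m,k)\ge kL-1$.

**Construction 2: $T>L^2/2500$.** It suffices to satisfy (1) with $k=2$. The list of the two rare values then has breakdown point $T$. For $2<k<T$, extend it to length $T-1$ and keep the first $k$ entries; the result again has breakdown point $T$. For $k\ge T$, Construction 1 already gives $H(m,k)\ge T$.

*Step 1: A cyclic system.* For integers $a_1,\dots,a_n\ge2$, consider the equations
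$$a_iq_i+q_{i+1}=1\qquad(1\le i\le n,\ \ q_{n+1}=q_1).$$
Write them as $Aq=\mathbf 1$, and put $T=\det A=a_1\cdots a_n+(-1)^d$. Then $y=Tq$ is integral.

The map $q\mapsto((1-q_{i+1})/a_i)_i$ is a contraction of $[0,\frac12]^n$ into $(0,\frac12]^n$, so the solution $q$ is positive. Likewise, the solution of $A^{\top}\mu=\mathbf 1$ is positive. Also $\ell(\mu)=\mu^{\top}Aq=\ell(q)$.

We claim that if $\ell(q)=1-1/T$, then $y$ satisfies (1) with $k=2$. Let $2\le t<T$ and $f=(\{tq_i\})_i$. Then $f\ne0$, since $\ell(tq)$ is not an integer, and $Af$ is integral. If some $f_i=0$, then $f_{i+1}=(Af)_i$ is an integer and hence zero. Going round the cycle would give $f=0$. So $f$ is positive and $Af\ge\mathbf 1$. Consequently $\ell(f)=\mu^{\top}Af\ge1-1/T$, and
$$\sum_i\lfloor tq_i\rfloor=t-\frac tT-\ell(f)<t-1 .$$
This proves the claim.

*Step 2: Choosing the last coefficient.* Starting from $P_0=u_0=1$ and $w_0=0$, define
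$$P_i=a_iP_{i-1},\qquad u_i=P_i-u_{i-1},\qquad w_i=a_iw_{i-1}+u_{i-1}.$$
By induction, for $1\le i\le d$,
$$(1-1/a_i)P_i\le u_i\le P_i,\qquad P_i(q_1+\dots+q_{i+1})=w_i+u_iq_{i+1}.$$

Write $P,u,w$ for the values at $i=d$. Back-substitution in the first $d$ equations gives $Pq_1=v+(-1)^dq_n$, where the integer $v$ depends only on $a_1,\dots,a_d$. Setting $q_n=0$ in those equations shows that $0<v\le P/2$. The last equation then gives $q_n=(P-v)/T$.

Suppose that $w=P-1$. Then
$$T\bigl(1-\ell(q)\bigr)=a_n-\kappa,\qquad\text{where }\ \kappa=\frac{u(P-v)-(-1)^d}P .$$
The left side is an integer for every $a_n\ge2$, so $\kappa$ is an integer. It is positive: this is clear for $d=1$, and $u(P-v)\ge P^2/4\ge4$ for $d\ge2$. Choosing $a_n=\kappa+1$ gives
$$\ell(q)=1-1/T,\qquad T=P+u(P-v)>P^2/4 .$$
It remains to find $a_1,\dots,a_d$ with $w=P-1$ and $P\ge L/25$.

*Step 3: Choosing the other coefficients.* Let $h=\lfloor d/2\rfloor$ and $\theta_j=1-1/s_j$. We build the sequence in stages $j=h,h-1,\dots,0$. At stage $j$ it has length $d-2j$, and its final values $P,u,w$ satisfy
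$$P-L_jw=1,\qquad u\ge\theta_{j+1}P .$$
At stage $h$, take the empty sequence if $d$ is even, and the sequence $(s_{h+1})$ if $d$ is odd.

To pass from stage $j$ to stage $j-1$, append $c=1+(s_j-1)^2u$ and then $s_j$. The new values are $P'=Pcs_j$ and $w'=s_j(cw+u)+Pc-u$. Since $L_{j-1}=s_j-1$,
$$P'-L_{j-1}w'=c(P-L_jw)-(s_j-1)^2u=1 .$$
Also $u'\ge\theta_jP'$, because the last coefficient is $s_j$. At stage 0 we obtain $w=P-1$.

To estimate the growth, let $D_j$ be the value of $L_jP$ at stage $j$. As $(s_j-1)^2=\theta_jL_j$, we have
$$D_{j-1}=cD_j\ge\theta_j\theta_{j+1}D_j^2 .$$
Further, $D_h=L_{d-h}\ge\theta_{h+1}s_{d-h+1}$ and $s_{d-h+1}^{2^h}\ge s_{d+1}>L$. Hence
$$\frac{D_0}L\ \ge\ \prod_{j\ge1}(\theta_j\theta_{j+1})^{2^{j-1}}\ \ge\ \frac12\Bigl(\frac23\Bigr)^3\Bigl(\frac67\Bigr)^6\Bigl(\frac{42}{43}\Bigr)^{12}\Bigl(1-\sum_{j\ge5}\frac{3\cdot2^{j-2}}{s_j}\Bigr).$$
The right side exceeds $0.044\cdot0.98>1/25$. Since $D_0$ is the final value of $P$, the proof is complete. ∎

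For $m=4,5,6,7$, the coefficient sequences are $(2,2)$, $(2,2,3)$, $(3,3,2,9)$ and $(5,3,12,2,166)$. They give $T=3$, $13$, $161$ and $59761$, as used in Table 2.

### A.4 Proof of Theorem 3.4

By Theorem 3.3, it suffices to rule out a breakdown point $T\ge kL$. Suppose there is one, and keep the notation of §A.2.

**Case 1: $m=4$.** Both $k$ and $T-k$ lie in $[k,T)$. Adding the two instances of (1) gives
$$T-4\ \ge\ \sum_{i=1}^2\Bigl(\Bigl\lfloor \frac{ky_i}T\Bigr\rfloor+\Bigl\lfloor\frac{(T-k)y_i}T\Bigr\rfloor\Bigr)\ \ge\ \sum_{i=1}^2(y_i-1)=T-3,$$
which is impossible.

**Case 2: $m\ge5$ and $k\ge25L^3$.** Here $L\ge6$, and $s_i\le L$ for $i\le d$. Put
$$b=(1/s_1,\dots,1/s_d,0),\qquad\eta=\beta-b .$$
Then $\ell(\eta)=\gamma>0$ and $\eta_n=\beta_n>0$. By (5), $\gamma\le1/k$ and $\Delta_d<\beta_n\le3/k$. We determine the structure of $\Lambda$ and then contradict the minimality of $\beta$.

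*Step 1: $|\eta_i|<1/(Ls_i)$ for $i\le d$.* We have $\beta_d=1/s_d+\Delta_{d-1}-\Delta_d\ge1/(2L)$. By (3) and (4),
$$\psi(s_i\beta_i)\le\frac{\Delta_d}{\beta_d}+\ln(1+L\Delta_d)\le3L\Delta_d<\frac{9}{25L^2}<\frac1{2(L+1)^2}.$$
On the other hand, $\psi(v)=\int_1^v(z-1)z^{-2}\,dz\ge1/(2(L+1)^2)$ whenever $|v-1|\ge1/L$. Hence $|s_i\beta_i-1|<1/L$.

*Step 2: $\eta_i<0$ for all $i\le d$.* Let $I$ be the set of $i\le d$ with $\eta_i<0$. By the Chinese remainder theorem, there is $1\le h\le L$ with $h\equiv1\pmod{s_i}$ for $i\in I$ and $h\equiv0\pmod{s_i}$ for the other $i\le d$. The vector
$$z=\sum_{i\in I}e_i/s_i+h\eta$$
differs from $h\beta$ by an integer vector, so it lies in $\Lambda$. It is nonnegative by Step 1, and $z_n>0$. If $I$ omits some $i\le d$, then $\ell(z)\le\ell(b)-1/L+L\gamma<\ell(\beta)$, a contradiction.

In particular, $\sum_{i\le d}|\eta_i|=\Delta_d$.

*Step 3: Projection along $\eta$.* Let $\pi(z)=z-(z_n/\eta_n)\eta$, and let $\Gamma$ be the lattice generated by $e_1/s_1,\dots,e_d/s_d$. We show that $\pi(\Lambda)=\Gamma$.

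The group $\pi(\Lambda)$ contains $e_1,\dots,e_d$ and $\pi(\beta)=b$. These generate $\Gamma$, again by the Chinese remainder theorem.

Suppose that $g\in\pi(\Lambda)\setminus\Gamma$, say with $s_jg_j\notin\mathbb Z$. By changing sign and doubling, we may assume that $\{s_jg_j\}\in[\frac14,\frac12]$. By adding an element of $\Gamma$, we may further assume that
$$\frac1{4s_j}\le g_j\le\frac1{2s_j},\qquad L|\eta_i|\le g_i<L|\eta_i|+\frac1{s_i}\quad(i\le d,\ i\ne j).$$
Since $L\eta=L\beta-Lb\in\Lambda$, the vector $g$ has a preimage $z=g+\lambda\eta\in\Lambda$ with $0\le\lambda<L$. We have $z_j\ge1/(4L)-3L/k>0$, and the other coordinates of $z$ are nonnegative. But
$$\ell(z)\le\ell(b)-\frac1{2s_j}+L\Delta_d+L\gamma\le\ell(b)-\frac1{2L}+\frac{3L}k<\ell(\beta),$$
a contradiction.

*Step 4: A smaller vector.* By Steps 2 and 3, $\pi(e_n)$ lies in $\Gamma$ and its first $d$ coordinates are positive. So the $i$th coordinate is a positive multiple of $1/s_i$. Their sum is $\Delta_d/\beta_n<1$, whereas $\ell(b)+1/s_i\ge1$ for every $i\le d$. Therefore $\pi(e_n)=b$. This means that
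$$\eta=\beta_n(e_n-b),\qquad\text{and hence}\qquad \beta_n=L\gamma .$$

Let $\lambda(e_n-b)$, with $\lambda>0$, generate $\Lambda\cap\ker\pi$. Together with preimages of the vectors $e_i/s_i$, it forms a basis of $\Lambda$ with determinant $\lambda/L$. Thus $\lambda=L/T$.

Now consider $\beta-\lambda(e_n-b)\in\Lambda$. Its first $d$ coordinates are positive. Its last coordinate is $L(\gamma-1/T)$, which is nonnegative by (2). Its sum is $\ell(\beta)-1/T$, contradicting the minimality of $\beta$. ∎

### A.5 Proof of Theorem 3.5

**Membership.** If $\mathrm{load}(t)>t$, then $x_i>tp_i$ for some $i$ with $x_i\ge1$, and hence with $p_i>0$. So $t<k/p_i$, and $t$ is a certificate of polynomial length that the list is unsafe.

**The reduction.** Given integers $c_0,\dots,c_{r-1}$ of either sign, it is NP-complete to decide whether a nonempty subset sums to zero. This is Subset Sum with the negated target appended. Let $W$ and $B$ be the least powers of two with
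$$W\ge4,\qquad W>\sum_j|c_j|,\qquad B\ge4rW .$$
Put $M=WB^r$ and $\varepsilon=1/(MB^r)$. Let $\bar c_j\in[0,W)$ be the residue of $c_j$ modulo $W$. Define $r+1$ *tests* $(\alpha,N)$:
$$(B^{-j},\,B/2)\quad\text{for }1\le j\le r,\qquad\text{and}\qquad(\alpha_0,\,W)\quad\text{with }\ \alpha_0=\Bigl\{\sum_j\frac{\bar c_j}{WB^j}\Bigr\}.$$
In each test, $0\le\alpha<1$ and $M\alpha$ is an integer.

Take one unit fraction $1/N$ for each test, and also $1/M$. Their sum is less than 1. Complete it to 1 with the binary expansion of the remainder. All denominators used divide $M$.

Now split the fraction of each test into the two parts $\alpha/M$ and $1/N-\alpha/M$. Call the resulting distribution $q$, and set
$$p=\bigl((1-\varepsilon)q,\ \varepsilon/2,\ \varepsilon/2\bigr).$$
The list consists of the last two values. The construction takes polynomial time.

**Overloaded positions.** Let $t\ge2$. If $t\varepsilon\ge2$, then $\mathrm{load}(t)=\sum_i\lfloor tp_i\rfloor\le t$. Otherwise, with $\tau=t(1-\varepsilon)$,
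$$\mathrm{load}(t)>t\iff\sum_i\lfloor\tau q_i\rfloor\ge t-1 .$$
This requires $t\varepsilon\le1$, so we may write $\tau=t-1+\lambda$ with $\lambda=1-t\varepsilon\in[0,1)$.

Before the splitting, the sum of floors is $\sum\lfloor(t-1)/N\rfloor$, taken over all the unit fractions. It is at most $t-1$, with equality exactly when $M$ divides $t-1$. Splitting cannot increase the sum. So an overloaded position has the form $t=Mu+1$ with $1\le u<B^r$. In particular $\mathrm{load}(2)\le2$, so all minimum requirements vanish up to position 2, and the list is representative.

For $t=Mu+1$, splitting a fraction leaves the sum of floors unchanged exactly when $\{\tau\alpha/M\}\le\{\tau/N\}$. Here $\{\tau/N\}=\lambda/N$ and $\{\tau\alpha/M\}=\{u\alpha\}+\lambda\alpha/M$. Hence $t$ is overloaded if and only if every test satisfies
$$\{u\alpha\}\le\lambda\Bigl(\frac1N-\frac\alpha M\Bigr). \tag{6}$$
The right side is always less than $1/N$. If $u<2B^{r-1}$, then $\lambda\ge1-2/B\ge7/8$. Since $N/M\le1/8$, the right side then exceeds $3/(4N)$.

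**Decoding.** Write $u=\sum_{j<r}z_jB^j$ in base $B$. Since $\{u/B^{j+1}\}\ge z_j/B$, the first $r$ tests force every digit to be 0 or 1. Conversely, if all digits are 0 or 1, then $u<2B^{r-1}$ and $\{u/B^j\}<1/(B-1)\le3/(2B)$ for all $j$. So these tests are passed.

For such $u$, because $W$ divides $B$,
$$u\alpha_0\equiv\frac1W\sum_jc_jz_j+E\pmod1,\qquad E=\sum_j\frac{\bar c_j}W\Bigl\{\frac u{B^j}\Bigr\}\in\Bigl[0,\frac1{2W}\Bigr).$$
The last test is therefore passed exactly when $W$ divides $\sum_jc_jz_j$, that is, when this sum is zero. As $u\ge1$, some digit is nonzero. The list is thus unsafe if and only if a nonempty subset of the $c_j$ sums to zero. ∎
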